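\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\OG}[1]{\mathcal O_{#1}}
\newcommand{\SO}[1]{\mathcal{SO}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Int}[2]{[#1\!:\!#2]}
\newcommand{\vzero}{\mathbf 0}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
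\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{The Long-Time Law of Noisy Gradient Flow\\ for Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient flow for unregularized matrix factorization, perturbed by isotropic Brownian noise at a fixed temperature $\tau>0$. Without noise, the flow stays on an invariant manifold. With noise, it moves along the unbounded orbits of the general linear group, and its Gibbs measure has infinite mass. We determine its long-time law. For every $m\times n$ target, every factorization dimension $k$ and every initial condition, the total variation distance between the law at time $t$ and the Bayesian posterior with a Gaussian prior of variance $2\tau t$ tends to zero. It follows that the product of the factors converges in law to an explicit limit, and that the spectra of the rescaled factors converge to independent Wishart spectra. The ranks of the rescaled factors depend only on $m$, $n$ and $k$. For a square target and an even $k\le 2n$, each factor grows in exactly half of the latent directions. We also prove that the flow ages. If the target is changed at a large time $t$, the rescaled factors do not move in a further time $o(t)$, while a further time much longer than $t$ suffices to reach the new posterior. The results extend to smooth dissipative losses of the product with bounded Hessian. They are asymptotic in $t$, with the dimensions and $\tau$ fixed.
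\end{abstract}

\section{Introduction}\label{sec:intro}

Approximating a matrix $X$ by a product $WS$ is a standard test case for non-convex optimization. Its landscape has saddles but no spurious minima, and noise is the usual device for leaving saddles \cite{ge2015,jin2017}. The landscape also has a non-compact symmetry, since $(W,S)$ and $(WA,A^{-1}S)$ give the same product for every invertible $A$. It is natural to ask what a noisy gradient method eventually does on such a landscape.

Baldi and Hornik \cite{baldi1989} showed that every critical point is a global minimum or a saddle. Valavi, Liu and Ramadge \cite{valavi2020} computed the Hessian spectrum at a canonical point of each orbit of critical points. They found that the negative curvature of a strict saddle can be made arbitrarily weak by moving along its orbit. They recovered a uniform bound on the manifold where the imbalance $W^TW-SS^T$ vanishes. This bound is relevant to gradient flow because the flow conserves the imbalance \cite{arora2018,du2018}. Noise breaks the conservation law \cite{kunin2021}. So one would like to know whether noise keeps the factors near the balanced manifold, or carries them to the distant parts of the orbits where the saddles are weak.

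For some kinds of noise the first alternative holds. Liu et al.\ \cite{liu2021} evaluate the gradient at randomly perturbed factors and obtain a smoothed objective with balanced minima. Ziyin et al.\ \cite{ziyin2024} show that minibatch noise selects an equilibrium along the symmetry directions. Li, Wang and Arora \cite{li2022} derive the motion along a manifold of minima for general noise, including isotropic noise. Their limit sends the noise to zero on a bounded interval of rescaled time.

Gradient flow with isotropic noise of fixed strength is Langevin dynamics. Its convergence has been studied for dissipative objectives \cite{raginsky2017}, for symmetric factorization near the minima at low temperature \cite{moitra2020}, for spiked matrix models on the sphere \cite{gheissari2026}, and on Riemannian manifolds \cite{capel2026}. In these works the Gibbs measure is finite. For the unregularized asymmetric problem it is infinite, and we know of no earlier description of the long-time law.

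Three other lines of work are close to ours. Aghion, Kessler and Barkai \cite{aghion2019} found that a particle in an asymptotically flat potential on the line has, at large times, a density of the form ``Boltzmann factor times spreading Gaussian''. Our main theorem has the same form. It also resembles the comparison of early stopping with ridge regression in least squares \cite{ali2019}. Aoyagi and Watanabe \cite{aoyagi2005} computed the learning coefficient of reduced rank regression. For $X=\vzero$, their result gives the order of growth of our normalizing constant, with the same division into cases. Graczyk and Ma{\l}ecki \cite{graczyk2019} studied squared Bessel particle systems on the whole line and counted the particles that become negative. Formally, theirs is the system that the eigenvalues of the imbalance would follow if $WS$ were exactly zero.

This paper determines the long-time law of Langevin dynamics for unregularized matrix factorization, at any fixed temperature $\tau>0$ and in any fixed dimensions. The main result, Theorem \ref{thm:main}, is that from every initial condition the law at time $t$ approaches, in total variation, the probability measure
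\[
\pi_t\ \propto\ \exp\Big(-\frac{\|X-WS\|_F^2}{2\tau}-\frac{\|W\|_F^2+\|S\|_F^2}{4\tau t}\Big)\,dW\,dS .
\]
This is the posterior of probabilistic matrix factorization \cite{mnih2007}. Thus the elapsed time acts as a weight decay of strength $1/(2t)$. Here the potential is not flat at infinity. After rescaling by $\sqrt t$, it confines the flow to the singular cone $WS=\vzero$, which in general has several components of different dimensions. We have to show that the flow selects the right components and spreads over them with the right weights. We do so by replacing the broken conservation law with a sharp inequality for partial sums of the eigenvalues of the imbalance. This makes the relative entropy with respect to $\pi_t$ almost monotone, and a Poincar\'e inequality at scale $\sqrt t$ completes the argument.

We then answer the question raised above. Unless $k=1$ and $m=n$, the imbalance is of order $t$, and we find its limiting spectrum and the limiting law of the product (Corollary \ref{cor:limit}). Finally, we show that the time the factors need to respond to a change of target is of the order of the time already spent in training (Theorem \ref{thm:aging}).

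\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Frobenius norm, $\Int ab$ for the integers from $a$ to $b$, and $\OG n$, $\SO n$ for the orthogonal and special orthogonal groups. The range of a matrix $A$ is $\cR(A)$. The orthogonal projections onto a subspace $\cE$ and onto its complement are $\Pi_\cE$ and $\Pi^\perp_\cE$. For a vector $w$, $D(w)$ is the rectangular diagonal matrix with diagonal $w$. Scalar functions act on vectors entrywise. Total variation distance and relative entropy are denoted by $\|\cdot\|_\TV$ and $\KL$.

\subsection{Noisy Gradient Flow}

Fix positive integers $m,n,k$. Let $\cX=\R^{m\times k}\times\R^{k\times n}$ and $N=\dim\cX=k(m+n)$. For $z=(W,S)\in\cX$ let $J(z)=f(WS)$. Basic matrix factorization is the case $f(M)=\frac12\|X-M\|^2$. Throughout, we assume only that $f$ is smooth, has a bounded Hessian, and satisfies
\begin{equation}\label{eq:diss}
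\ip{\nabla f(M)}{M}\ \ge\ a\|M\|^2-b\qquad\text{for some } a>0,\ b\ge0 .
\end{equation}
We call such an $f$ admissible. Integrating \eqref{eq:diss} along rays shows that $f(M)-\frac a4\|M\|^2$ is bounded below. Noisy gradient flow at temperature $\tau>0$ is
\begin{equation}\label{eq:sde}
dz_t=-\nabla J(z_t)\,dt+\sqrt{2\tau}\,dB_t ,
\end{equation}
where $B_t$ is a standard Brownian motion in $\cX$. Solutions exist for all time (Lemma \ref{lem:reg}). If $z_0$ has law $\nu$, we denote the law of $z_t$ by $\nu P_t$. We will compare this law with
\begin{equation}\label{eq:pi}
\pi_t(dz)=\frac1{Z(t)}\exp\Big(-\frac{J(z)}\tau-\frac{\|z\|^2}{4\tau t}\Big)dz ,
\end{equation}
where $Z(t)$ is the normalizing constant. We call $\pi_t$ the posterior.

The objective is constant on the orbits $\{(WA,A^{-1}S)\colon A\in\mathrm{GL}_k\}$. Hence
\begin{equation}\label{eq:orth}
\ip{\nabla J(W,S)}{(WA,-AS)}=0\qquad\text{for all }A\in\R^{k\times k}.
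\end{equation}
The imbalance is $C(z)=W^TW-SS^T$. By \eqref{eq:orth}, it is conserved when $\tau=0$. The balanced manifold of \cite{valavi2020} is $\cM_\vzero=\{z\colon C(z)=\vzero\}$.

Replacing $t$ by $2\tau t$ and $f$ by $f/(2\tau)$ reduces \eqref{eq:sde} and \eqref{eq:pi} to the case $\tau=\frac12$. \emph{Theorems and corollaries are stated for general $\tau$. In the lemmas and in all proofs, $\tau=\frac12$.} We then put
\[
V=2J,\qquad \mu(dz)=e^{-V(z)}dz,\qquad \cL=\tfrac12\big(\Delta-\ip{\nabla V}{\nabla}\big).
\]
Here $\mu$ is the Gibbs measure and $\cL$ is the generator of \eqref{eq:sde}. The constants implied by $\lesssim$ and $\asymp$ may depend on $m,n,k,f$, and on the radius $K$ when one is present. They do not depend on time or on test functions.

\subsection{The Rank Split}

Define integers $p,q,\theta$ by the following table.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $p$ & $q$ & $\theta$\\
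\midrule
$m\ge n+k$ & $k$ & $0$ & $0$\\
$n\ge m+k$ & $0$ & $k$ & $0$\\
$k\ge m+n$ & $m$ & $n$ & $0$\\
otherwise & $\lfloor (k+m-n)/2\rfloor$ & $\lfloor (k+n-m)/2\rfloor$ & $(m+n+k)\bmod 2$\\
\bottomrule
\end{tabular}
\end{center}
We will see that $p$ and $q$ count the singular values of $W_t$ and of $S_t$ that have order $\sqrt t$. Let
\[
p'=p+\theta,\qquad p^*=k+m-n-p,\qquad q^*=k+n-m-q,\qquad d=pp^*+qq^* .
\]
Let $l=\min\{m,k\}$ and $\alpha_i=k+m-n+1-2i$ for $i\in\Int1l$. Checking the rows of the table shows that exactly $p$ of the $\alpha_i$ are positive, exactly $\theta$ of them are zero, and
\begin{equation}\label{eq:arith}
\textstyle\sum_{i\le p}\alpha_i=pp^*,\qquad d=2pp^*+k(n-m),\qquad q=\min\{k-p',n\}.
\end{equation}
The transposition $(W,S)\mapsto(S^T,W^T)$ gives a problem of the same kind, with $(m,p)$ and $(n,q)$ exchanged.

For subspaces $\cE\subseteq\R^m$ and $\cF\subseteq\R^n$ let
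\[
\cT_{\cE,\cF}=\{M\in\R^{m\times n}\colon \Pi_\cE^\perp M\,\Pi_\cF^\perp=\vzero\}.
\]
This is a linear space of matrices of rank at most $\dim\cE+\dim\cF$. Let $d\cE$ and $d\cF$ be the uniform distributions on subspaces of dimensions $p'$ and $q$, and let $dM$ be Lebesgue measure on $\cT_{\cE,\cF}$. Define a probability measure on triples $(\cE,\cF,M)$ by
\begin{equation}\label{eq:gamma}
\gamma\ \propto\ e^{-f(M)/\tau}\,dM\,d\cE\,d\cF .
\end{equation}

\section{The Posterior under a Widening Prior}\label{sec:post}

This section involves no dynamics. We construct coordinates adapted to $\pi_t$. We use them to find the limit of $\pi_t$, and then to show that the region carrying $\pi_t$ has no bottleneck.

\subsection{Hyperbolic Coordinates}

Fix $t\ge1$ and let $\cH=\{h\in\R^l\colon h_1>\dots>h_l>0\}$. Put $h_i=0$ for $i\in\Int{l+1}k$. For $U\in\OG m$, $Q\in\OG k$, $h\in\cH$ and $G\in\R^{k\times n}$ set
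\begin{equation}\label{eq:coord}
W=t^{-1/2}\,U D(\sinh h)\,Q,\qquad S=t^{1/2}\,Q^T\diag(1/\cosh h_i)_{i\le k}\,G .
\end{equation}
Then
\begin{equation}\label{eq:prod}
WS=UD(\tanh h)\,G,\qquad \|WS\|^2+\|S\|^2/t=\|G\|^2 .
\end{equation}
Define
\begin{equation}\label{eq:rho}
\rho(h)=\prod_{i\le l}(\sinh h_i)^{|m-k|}(\cosh h_i)^{1-n}\prod_{i<j\le l}(\sinh^2h_i-\sinh^2h_j).
\end{equation}

\begin{lemma}\label{lem:coord}
(a) Up to a constant factor independent of $t$, Lebesgue measure on $\cX$ is the image under \eqref{eq:coord} of $t^{k(n-m)/2}\rho(h)\,dh\,dG\,dU\,dQ$, where $dU$ and $dQ$ are Haar measures.

(b) $\rho$ is log-concave on $\cH$.

(c) $\rho(h)\lesssim\exp(\sum_i\alpha_ih_i)$ on $\cH$. The reverse bound holds when $h_l\ge1$ and $h_i-h_{i+1}\ge1$ for all $i<l$.
\end{lemma}

\begin{proof}
(a) In terms of an SVD $W=UD(w)Q$, Lebesgue measure on $\R^{m\times k}$ is a constant multiple of
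\begin{equation}\label{eq:svd}
\textstyle\prod_iw_i^{|m-k|}\prod_{i<j}(w_i^2-w_j^2)\,dw\,dU\,dQ ,
\end{equation}
see \cite{muirhead1982}. Substitute $w=t^{-1/2}\sinh h$ and $dS=t^{kn/2}\prod_i(\cosh h_i)^{-n}dG$.

(b) We have $\sinh^2h_i-\sinh^2h_j=\sinh(h_i-h_j)\sinh(h_i+h_j)$. The function $\log\sinh$ is concave on $(0,\infty)$, the function $\log\cosh$ is convex, and $1-n\le0$.

(c) Use the same identity, with $\cosh y\asymp e^y$ and $\sinh y\le e^y$ for $y\ge0$, and $\sinh y\asymp e^y$ for $y\ge1$. The resulting coefficient of $h_i$ is $|m-k|+1-n+2(l-i)=\alpha_i$.
\end{proof}

\subsection{The Limit of the Posterior}

\begin{theorem}\label{thm:static}
Let $f$ be admissible, $\tau>0$, and $(W,S)\sim\pi_t$. As $t\to\infty$ the following hold.

(a) $Z(t)/\big(t^{d/2}(\log t)^\theta\big)$ has a positive finite limit.

(b) $\big(W/\sqrt{2\tau t},\,S/\sqrt{2\tau t},\,WS\big)$ converges in law to a triple $(W_\infty,S_\infty,M_\infty)$ with $W_\infty S_\infty=\vzero$, $\rank W_\infty=p$ and $\rank S_\infty=q$. The nonzero singular values of $W_\infty$ and of $S_\infty$ are distributed as those of standard Gaussian matrices of sizes $p^*\times p$ and $q^*\times q$. These two lists and $M_\infty$ are mutually independent.

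(c) The law of $M_\infty$ is the $M$-marginal of $\gamma$. If $\theta=0$, then $(\cR(W_\infty),\cR(S_\infty^T),M_\infty)$ has law $\gamma$.
\end{theorem}

\begin{proof}
Step (i). Let $\phi$ be bounded and continuous, and consider
\begin{equation}\label{eq:int}
\frac1{t^{d/2}(\log t)^\theta}\int\phi\big(W/\sqrt t,\,S/\sqrt t,\,WS\big)\,e^{-V(z)-\|z\|^2/(2t)}\,dz .
\end{equation}
Use the coordinates \eqref{eq:coord}. Substitute $e^{h_i}=2t\omega_i$ for $i\le p$. If $\theta=1$, also substitute $h_{p+1}=y\log t$. Write $h''=(h_{p'+1},\dots,h_l)$. The Jacobian of these substitutions is $(\log t)^\theta/\prod_i\omega_i$. By \eqref{eq:arith} and Lemma \ref{lem:coord}(a), the new integrand is a constant times
\[
\phi\cdot\frac{\rho(h)\,\mathbf 1_{h\in\cH}}{t^{pp^*}\prod_i\omega_i}\cdot
\exp\Big(-2f(WS)-\frac{\|S\|^2}{2t}-\sum_{i\le l}\frac{\sinh^2h_i}{2t^2}\Big).
\]
By \eqref{eq:prod} and the quadratic growth of $f$, there is $c>0$ with $\exp(-2f(WS)-\|S\|^2/(2t))\lesssim e^{-c\|G\|^2}$. Also $\sinh^2h_i\ge e^{2h_i}/4-1/2$. So by Lemma \ref{lem:coord}(c), the integrand is bounded by a constant times
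\[
e^{-c\|G\|^2}\prod_{i\le p}\omega_i^{\alpha_i-1}e^{-\omega_i^2/2}\prod_{p'<i\le l}e^{-h_i},
\]
with the further factor $\exp(-t^{2(y-1)}/8)$, $y>0$, when $\theta=1$. For $y>1$ and $t\ge e$, this factor is at most $\exp(-e^{2(y-1)}/8)$, and it tends to zero. Hence dominated convergence applies, and only $y\in(0,1)$ contributes.

Step (ii). Fix $\omega_1>\dots>\omega_p>0$, $y\in(0,1)$, a positive decreasing $h''$, and $U,Q,G$. Then $h\in\cH$ for large $t$, and
\[
\frac{\rho(h)}{t^{pp^*}\prod_i\omega_i}\ \longrightarrow\ \prod_{i\le p}\omega_i^{p^*-p}\prod_{i<j\le p}(\omega_i^2-\omega_j^2)\cdot\rho(h'').
\]
Here $\rho(h'')$ is the expression \eqref{eq:rho} in $l-p'$ variables. When $\theta=1$, the variable $y$ drops out because $\alpha_{p+1}=0$. Let $G'$ consist of the first $p'$ rows of $G$ and $G''$ of the others, and let $S'=\diag(1/\cosh h_i)_{p'<i\le k}\,G''$. The arguments of $\phi$ converge to
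\[
W_\infty=UD(\omega,0)\,Q,\qquad
S_\infty=Q^T\begin{bmatrix}\vzero\\ S'\end{bmatrix},\qquad
M_\infty=U\begin{bmatrix}G'\\ D(\sinh h'')\,S'\end{bmatrix}.
\]
So \eqref{eq:int} converges to the integral of $\phi(W_\infty,S_\infty,M_\infty)$ against a finite nonzero measure. Up to a constant, this measure is the product of
\[
\prod_{i\le p}\omega_i^{p^*-p}e^{-\omega_i^2/2}\prod_{i<j\le p}(\omega_i^2-\omega_j^2)\,d\omega
\quad\text{and}\quad
e^{-2f(M_\infty)-\|S'\|^2/2}\rho(h'')\,dh''\,dG\,dU\,dQ .
\]
Taking $\phi=1$ proves (a), and the convergence in (b) follows. Clearly $W_\infty S_\infty=\vzero$, and the ranks are $p$ and $\min\{k-p',n\}=q$. By \eqref{eq:svd}, $\omega$ is distributed as the singular values of a $p^*\times p$ Gaussian matrix. It is independent of $(S_\infty,M_\infty)$. Transposition gives the corresponding facts for the singular values of $S_\infty$. This proves (b).

Step (iii). Let $\cE$ be the span of the first $p'$ columns of $U$, and let $\cF$ be the row space of $S'$. Then $\cF=\cR(S_\infty^T)$, and $\cE=\cR(W_\infty)$ if $\theta=0$. We compute the law of $(\cE,\cF,M_\infty)$, setting aside the weight $e^{-2f(M_\infty)}$. With $w=\sinh h''$ we have
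\[
\textstyle\rho(h'')\,dh''\,dG''=\prod_iw_i^{|m-k|}\prod_{i<j}(w_i^2-w_j^2)\,dw\,dS' .
\]
Rotating the last $m-p'$ columns of $U$, or the rows of $S'$, preserves the measure and fixes $\cE$ and $\cF$. By \eqref{eq:svd}, we may therefore replace $D(w)$ by a matrix $W'\in\R^{(m-p')\times(k-p')}$ carrying Lebesgue measure.

If $p'=m$ or $p'=k$, then $W'$ is empty and $M_\infty$ carries Lebesgue measure on $\cT_{\cE,\cF}$. Otherwise $k-p'=q$, and $S'$ has full row rank almost everywhere. The map $(G',W')\mapsto M_\infty$ then sends Lebesgue measure to $\det(S'S'^T)^{-(m-p')/2}$ times Lebesgue measure on $\cT_{\cE,\cF}$. For a Gaussian $S'$, the row space $\cF$ is uniform and independent of $S'S'^T$. So the determinant integrates to a constant, which is finite by Step (i). Restoring the weight gives \eqref{eq:gamma}.
\end{proof}

In every case $d>0$ or $\theta=1$, so part (a) confirms that the Gibbs measure has infinite mass. For $f(M)=\frac12\|M\|^2$, part (a) agrees with \cite{aoyagi2005}: the learning coefficient at true rank zero is $(N-d)/4$, with multiplicity $\theta+1$.

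\subsection{A Poincar\'e Inequality at Scale $\sqrt t$}

Most of the mass of $\pi_t$ lies in a set of the form
\[
\Omega_t(K)=\{z\in\cX\colon \|z\|\le K\sqrt t,\ \|WS\|\le K\}.
\]
This is a thin neighborhood of part of the cone $WS=\vzero$. Nevertheless, it satisfies a Poincar\'e inequality with a constant of the same order as a ball of radius $\sqrt t$.

\begin{theorem}\label{thm:poincare}
Let $K\ge1$ and $K'=K\sqrt{k+4}$. There are constants $c_K$ and $t_0$, depending only on $m,n,k,K$, such that for $t\ge t_0$ and $g\in H^1_{\rm loc}(\cX)$,
\begin{equation}\label{eq:poincare}
\inf_{c\in\R}\int_{\Omega_t(K)}(g-c)^2\,dz\ \le\ c_K\,t\int_{\Omega_t(K')}\|\nabla g\|^2\,dz .
\end{equation}
\end{theorem}

\begin{proof}
By mollification we may assume that $g$ is smooth. Define $L$ by $\sinh L=Kt$. Let $\Omega'$ be the set of points \eqref{eq:coord} with $h_1\le L$ and $\|G\|\le2K$. By \eqref{eq:prod}, up to null sets, $\Omega_t(K)\subseteq\Omega'\subseteq\Omega_t(K')$.

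Step (i). Suppose that $m\ne k$. Then the orbit of $D(w)$ under $\SO m\times\SO k$ equals its orbit under $\OG m\times\OG k$. So the uniform distribution on $\Omega'$ is the image of a product of four probability measures. These are the Haar measures on $\SO m$ and $\SO k$, the uniform measure on the ball $\|G\|\le2K$, and the normalized restriction $\rho_L$ of $\rho$ to $\{h\in\cH\colon h_1\le L\}$. The first three satisfy Poincar\'e inequalities that do not involve $t$. For large $t$, Lemma \ref{lem:weighted} gives
\[
\Var_{\rho_L}\phi\ \lesssim\ \sum_{i\le l}\int\frac{(\partial_i\phi)^2}{\beta(h_i)}\,d\rho_L ,\qquad \beta(y)=e^{-2y}+e^{-2(L-y)} .
\]
On $\Omega'$, the derivatives of the map \eqref{eq:coord} with respect to $U$, $Q$ and $G$ have norm $\lesssim\sqrt t$. Since $e^L\lesssim t$, we also have
\[
\Big\|\frac{\partial z}{\partial h_i}\Big\|^2\ \le\ \frac{\cosh^2h_i}t+\frac{4K^2t}{\cosh^2h_i}\ \lesssim\ t\,\beta(h_i).
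\]
The variance under a product measure is at most the sum of the expected variances in the separate factors. The chain rule now gives $\inf_c\int_{\Omega'}(g-c)^2dz\lesssim t\int_{\Omega'}\|\nabla g\|^2dz$, and \eqref{eq:poincare} follows. If $m=k\ne n$, apply this to the transposed problem.

Step (ii). Suppose that $m=n=k$. Now $\SO m\times\SO k$ parametrizes the half of $\Omega'$ with $\det W>0$, and a reflection gives the other half. Step (i) and its transpose give constants $c_+,c_-,c_0$ with the following property. The integrals of $(g-c_\pm)^2$ over $\Omega_t(K)\cap\{\pm\det W>0\}$, and of $(g-c_0)^2$ over $\Omega_t(K)\cap\{\det S>0\}$, are all $\lesssim t\int_{\Omega_t(K')}\|\nabla g\|^2dz$. By symmetry, each sign pattern of $(\det W,\det S)$ occupies a quarter of $\Omega_t(K)$. Hence $(c_\pm-c_0)^2\,\mathrm{vol}\,\Omega_t(K)$ obeys the same bound, and \eqref{eq:poincare} holds with $c=c_0$.
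\end{proof}

\section{The Long-Time Law of Noisy Gradient Flow}\label{sec:flow}

We call a probability measure $\nu=u\mu$ regular if $u$ is bounded and $\nu$ has finite moments of all orders. Every probability measure with $\nu\le B\pi_s$ for a constant $B$ is regular, and the flow preserves regularity (Lemma \ref{lem:reg}).

\subsection{Growth of the Imbalance and Decay of Entropy}

Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $C(z)$, and define
\[
\psi_+(z)=\sum_{i\le p}\lambda_i,\qquad \psi_-(z)=-\sum_{i>k-q}\lambda_i,\qquad \psi=\psi_++\psi_- .
\]
Since $-\|S\|^2\le\psi_+\le\|W\|^2$ and $-\|W\|^2\le\psi_-\le\|S\|^2$, we have $|\psi(z)|\le\|z\|^2$. The next lemma takes the place of the conservation law. Its constant $d$ is the one that appears in Theorem \ref{thm:static}(a), and the proof of the main theorem depends on this agreement.

\begin{lemma}\label{lem:growth}
If $z_0$ has finite moments of all orders, then $\E\psi(z_t)\ge\E\psi(z_0)+td$ for all $t\ge0$.
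\end{lemma}

\begin{proof}
By transposition, it suffices to show that $\E\psi_+(z_t)\ge\E\psi_+(z_0)+tpp^*$. We may assume $p\ge1$.

Step (i). Let $\cX'$ be the open set where $\lambda_p>\lambda_{p+1}$, or all of $\cX$ if $p=k$. Its complement is null. Indeed, if $k\le m+n$, some $C(z)$ is diagonal with distinct entries, so the discriminant of $C(z)$ is a nonzero polynomial in $z$. If $k>m+n$, then $p=m$, and $[W^T\ S]$ has full column rank almost everywhere. There $C$ has exactly $m$ positive eigenvalues.

On $\cX'$ the function $\psi_+$ is smooth. Let $v_1,\dots,v_k$ be orthonormal eigenvectors of $C(z)$, and let $\Pi=\sum_{i\le p}v_iv_i^T$. Then $\nabla\psi_+=2(W\Pi,-\Pi S)$, so $\ip{\nabla V}{\nabla\psi_+}=0$ by \eqref{eq:orth}. Along a line, $C(W+\epsilon G,S+\epsilon H)=C+\epsilon C_1+\epsilon^2C_2$ with
\[
C_1=G^TW+W^TG-HS^T-SH^T,\qquad C_2=G^TG-HH^T .
\]
By second order perturbation theory, the coefficient of $\epsilon^2$ in $\psi_+$ is
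\[
\trace(\Pi C_2)+\sum_{i\le p<j}\frac{(v_i^TC_1v_j)^2}{\lambda_i-\lambda_j}.
\]
Sum this as $(G,H)$ runs over an orthonormal basis of $\cX$. With $\xi_i=\|Wv_i\|^2+\|S^Tv_i\|^2\ge|\lambda_i|$ we obtain
\[
\tfrac12\Delta\psi_+=p(m-n)+\sum_{i\le p<j}\frac{\xi_i+\xi_j}{\lambda_i-\lambda_j}\ \ge\ p(m-n)+p(k-p)=pp^* .
\]

Step (ii). By Ky Fan's maximum principle, $\psi_++\|S\|^2$ is the maximum of $\|W\Pi\|^2+\|(I-\Pi)S\|^2$ over orthogonal projections $\Pi$ of rank $p$. So it is convex. The distributional Laplacian of $\psi_+$ is therefore a measure whose restriction to the null set $\cX\setminus\cX'$ is nonnegative. Hence $\frac12\Delta\psi_+\ge pp^*$ in the sense of distributions on $\cX$.

Let $\psi^\epsilon=\psi_+*\chi_\epsilon$, where $\chi_\epsilon\ge0$ is a mollifier of radius $\epsilon\le1$. Then $\frac12\Delta\psi^\epsilon\ge pp^*$. Since $\|\nabla^2V(z)\|\lesssim1+\|z\|^2$,
\[
|\ip{\nabla V(z)}{\nabla\psi^\epsilon(z)}|
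=\Big|\int\ip{\nabla V(z)-\nabla V(z')}{\nabla\psi_+(z')}\,\chi_\epsilon(z-z')\,dz'\Big|
\ \lesssim\ \epsilon\,(1+\|z\|^3).
\]
Apply It\^o's formula to $\psi^\epsilon$, use the moment bounds of Lemma \ref{lem:reg}(a), and let $\epsilon\to0$.
\end{proof}

We next compare entropy with the second moment. This technique goes back to Nash \cite{nash1958}; see also the entropy formula of Ni \cite{ni2004}. For $\nu=u\mu$ define the entropy, the Fisher information, and the Fisher information relative to $\pi_t$:
\[
H(\nu)=\int\log u\,d\nu,\qquad I(\nu)=\int\Big\|\frac{\nabla u}u\Big\|^2d\nu,\qquad
R_t(\nu)=\int\Big\|\frac{\nabla u}u+\frac zt\Big\|^2d\nu .
\]
We also need the two scalar functions
\[
\zeta(t)=\log Z(t)-\tfrac d2\log t,\qquad \eta(t)=\frac1{2t}\int\big(\|z\|^2-\psi(z)\big)\,d\pi_t .
\]

\begin{lemma}\label{lem:entropy}
(a) On $[1,\infty)$, the functions $\zeta(t)-\theta\log(1+\log t)$ and $\eta(t)$ are bounded. As $t\to\infty$, the first converges and the second tends to zero.

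(b) Let $1\le s\le T$, let $\nu\le B\pi_s$ be a probability measure, and let $\nu_t=\nu P_{t-s}$. Then
\begin{equation}\label{eq:entropy}
\KL(\nu_T\|\pi_T)+\frac12\int_s^TR_t(\nu_t)\,dt\ \le\ \log B+B\eta(s)+\zeta(T)-\zeta(s).
\end{equation}
\end{lemma}

\begin{proof}
(a) The claim about $\zeta$ follows from Theorem \ref{thm:static}(a) and continuity. Next, $\int e^{\|z\|^2/(4t)}d\pi_t=Z(2t)/Z(t)$ is bounded. So $\|z\|^2/t$ is uniformly integrable under the measures $\pi_t$, and $\eta$ is bounded. The function $\|z\|^2-\psi(z)$ is continuous and homogeneous of degree two. It vanishes at $(W_\infty,S_\infty)$, because these matrices have ranks $p$ and $q$ and their product is zero. So $\eta(t)\to0$ by Theorem \ref{thm:static}(b).

(b) Write $\nu_t=u_t\mu$ and $v(t)=\int\|z\|^2d\nu_t$. By Lemma \ref{lem:reg}, $H(\nu_t)$ is absolutely continuous, and for almost every $t$,
\[
\tfrac d{dt}H(\nu_t)=-\tfrac12I(\nu_t),\qquad \int\ip z{\nabla u_t}\,d\mu=-v'(t).
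\]
Expanding the square gives $R_t(\nu_t)=I(\nu_t)-2v'/t+v/t^2$. Also $\KL(\nu_t\|\pi_t)=H(\nu_t)+v/(2t)+\log Z(t)$. Differentiating this and eliminating $I$ yields
\[
\frac d{dt}\KL(\nu_t\|\pi_t)=-\frac12R_t(\nu_t)+\zeta'(t)-\frac{e'(t)}{2t},\qquad e(t)=v(t)-v(s)-(t-s)d .
\]
By Lemma \ref{lem:growth}, $v(t)\ge\int\psi\,d\nu_t\ge\int\psi\,d\nu+(t-s)d$. Hence
\[
e(t)\ \ge\ -\int(\|z\|^2-\psi)\,d\nu\ \ge\ -2sB\eta(s).
\]
Since $e(s)=0$, integration by parts gives
\[
\int_s^T\frac{e'(t)}{2t}\,dt=\frac{e(T)}{2T}+\int_s^T\frac{e(t)}{2t^2}\,dt\ \ge\ -B\eta(s).
\]
Finally, $\KL(\nu\|\pi_s)\le\log B$.
\end{proof}

Inequality \eqref{eq:entropy} will supply times at which $tR_t(\nu_t)$ is small. The Poincar\'e inequality shows that at such times $\nu_t$ is close to $\pi_t$.

\begin{lemma}\label{lem:rigid}
For every $\epsilon\in(0,1)$ there are $\delta>0$ and $t_1$ with the following property. If $t\ge t_1$, $\nu$ is regular and $tR_t(\nu)\le\delta$, then $\|\nu-\pi_t\|_\TV\le5\epsilon$.
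\end{lemma}

\begin{proof}
Take $\delta\le1$. By Lemma \ref{lem:reg}(c),
\[
\int\Big(\ip z{\nabla V}+\frac{\|z\|^2}t\Big)d\nu
=N+\int\Big\langle z,\frac{\nabla u}u+\frac zt\Big\rangle d\nu
\ \le\ N+\int\frac{\|z\|^2}{2t}\,d\nu+\frac{tR_t(\nu)}2 .
\]
We have $\ip z{\nabla V}=4\ip{\nabla f(WS)}{WS}\ge4a\|WS\|^2-4b$. Therefore $\int(\|WS\|^2+\|z\|^2/t)\,d\nu\lesssim1$. The same bound holds for $\pi_t$, since $R_t(\pi_t)=0$. So we can choose $K$, independent of $t$ and $\nu$, such that both measures give mass at least $1-\epsilon^2$ to $\Omega=\Omega_t(K)$.

Let $g=(d\nu/d\pi_t)^{1/2}$, so that $\int\|\nabla g\|^2d\pi_t=R_t(\nu)/4$. Write $\|\cdot\|_\Omega$ for the norm of $L^2(\Omega,\pi_t)$. On $\Omega_t(K')$, the Lebesgue density of $\pi_t$ varies by a factor that is bounded uniformly in $t$. So for small $\delta$ and large $t$, Theorem \ref{thm:poincare} gives $c\ge0$ with $\|g-c\|_\Omega\le\epsilon$. Both $\|g\|_\Omega$ and $\|1\|_\Omega$ lie in $[1-\epsilon,1]$, hence $\|c-1\|_\Omega\le2\epsilon$. Outside $\Omega$, the $L^2(\pi_t)$ norms of $g$ and of $1$ are each at most $\epsilon$. Thus
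\[
\|\nu-\pi_t\|_\TV=\tfrac12\int|g^2-1|\,d\pi_t\ \le\ \|g-1\|_{L^2(\pi_t)}\ \le\ 5\epsilon .\qedhere
\]
\end{proof}

\subsection{Convergence to the Posterior}

\begin{theorem}\label{thm:main}
Fix $m,n,k\ge1$, $\tau>0$ and an admissible $f$.

(a) For every $B\ge1$ and $\epsilon>0$ there is $\kappa$ with the following property. If $s\ge1/(2\tau)$, $\nu\le B\pi_s$ is a probability measure and $T\ge\kappa s$, then $\|\nu P_{T-s}-\pi_T\|_\TV\le\epsilon$.

(b) For every initial law, the solution of \eqref{eq:sde} satisfies
\[
\lim_{t\to\infty}\|\Law(W_t,S_t)-\pi_t\|_\TV=0 .
\]
\end{theorem}

\begin{proof}
(a) Let $\Lambda=\log(T/s)$ and $\nu_t=\nu P_{t-s}$. All limits below are as $\Lambda\to\infty$, uniformly in $s$ and $\nu$. By Lemma \ref{lem:entropy}(a), the right side of \eqref{eq:entropy} is at most $c_B+\log(1+\Lambda)$, where $c_B$ does not depend on $s$ or $T$. For $\Lambda\ge1$, the interval $[Te^{-\sqrt\Lambda},T]$ lies in $[s,T]$ and has measure $\sqrt\Lambda$ with respect to $dt/t$. So it contains a time $t$ with
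\[
tR_t(\nu_t)\ \le\ \frac{2\big(c_B+\log(1+\Lambda)\big)}{\sqrt\Lambda}\ \longrightarrow\ 0 .
\]
Since $\log t\ge\Lambda-\sqrt\Lambda\to\infty$, Lemma \ref{lem:rigid} gives $\|\nu_t-\pi_t\|_\TV\to0$.

Now apply \eqref{eq:entropy} again, starting from $\pi_t$ at time $t$, with $B=1$:
\[
\KL(\pi_tP_{T-t}\|\pi_T)\ \le\ \eta(t)+\zeta(T)-\zeta(t).
\]
We have $\log T/\log t\to1$, so the right side tends to zero by Lemma \ref{lem:entropy}(a). A Markov kernel does not increase total variation. Hence, by Pinsker's inequality,
\[
\|\nu_T-\pi_T\|_\TV\ \le\ \|\nu_t-\pi_t\|_\TV+\|\pi_tP_{T-t}-\pi_T\|_\TV\ \longrightarrow\ 0 .
\]

(b) By Girsanov's theorem and non-explosion, the law of $z_1$ has a density with respect to $\pi_1$. Condition it on the set where this density is below a large threshold. This gives a measure $\nu\le B\pi_1$ that is as close as we wish to $\Law(z_1)$ in total variation. Apply (a) to $\nu$ with $s=1$.
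\end{proof}

\begin{corollary}\label{cor:limit}
Under the assumptions of Theorem \ref{thm:main}, and for every initial law, parts (b) and (c) of Theorem \ref{thm:static} hold for the solution $(W_t,S_t)$ of \eqref{eq:sde}. In particular:

(a) $W_tS_t$ converges in law to the $M$-marginal of $\gamma$.

(b) $C(z_t)/(2\tau t)$ converges in law to a matrix with $p$ positive and $q$ negative eigenvalues. These are distributed as the eigenvalues of $\Gamma_+^T\Gamma_+$ and $-\Gamma_-^T\Gamma_-$, where $\Gamma_+\in\R^{p^*\times p}$ and $\Gamma_-\in\R^{q^*\times q}$ are independent standard Gaussian matrices.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:static} and \ref{thm:main}(b). For (b), note that $W_\infty^TW_\infty$ and $S_\infty S_\infty^T$ have orthogonal ranges.
\end{proof}

We have $p=q=0$ only when $k=1$ and $m=n$. In every other case, noise of any fixed strength produces an imbalance of order $t$, even from a start in $\cM_\vzero$. Its limiting spectrum does not depend on the loss. For example, let $m=n$ and let $k\le2n$ be even. From a start in $\cM_\vzero$, the mean of the imbalance stays zero. Yet $k/2$ of its eigenvalues are positive of order $t$ and the other $k/2$ are negative of order $t$.

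For $f(M)=\frac12\|X-M\|^2$, the limit of the product has a simple description. First draw $(\cE,\cF)$ with density proportional to
\begin{equation}\label{eq:EF}
\exp\big(-\|\Pi_\cE^\perp X\,\Pi_\cF^\perp\|^2/(2\tau)\big).
\end{equation}
Then add independent $\mathcal N(0,\tau)$ noise to the entries of $X$ and project the result onto $\cT_{\cE,\cF}$.

Theorem \ref{thm:main} gives no rate. The next lemma shows that an exponential rate is impossible in general.

\begin{lemma}\label{lem:slow}
If $z_0$ is deterministic and $C(z_0)\ne\vzero$, then $\liminf_{t\to\infty}t^2\|\Law(z_t)-\pi_t\|_\TV>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:orth}, $\cL C=(m-n)I$. So $\E C(z_t)=C(z_0)+(m-n)tI$. For symmetric $A$, the vector field $(WA,-AS)$ has divergence $(m-n)\trace A$, and its inner product with $z$ is $\trace(AC)$. Integrating by parts against $\pi_t$ gives $\int C\,d\pi_t=(m-n)tI$. The second moment of $C$ is $O(t^2)$ under both laws. The Cauchy--Schwarz inequality then gives $\|C(z_0)\|^2\le O(t^2)\,\|\Law(z_t)-\pi_t\|_\TV$.
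\end{proof}

\subsection{Aging}

Suppose that the flow runs with the loss $f$ until time $t$. It then runs for a further time $s$ with an admissible loss $\tilde f$, which may equal $f$. Let $\tilde z=(\tilde W,\tilde S)$ be the final state. A tilde marks the objects defined from $\tilde f$. Let $\cE(z)$ be the span of the top $p$ left singular vectors of $W$, and $\cF(z)$ the span of the top $q$ right singular vectors of $S$.

\begin{theorem}\label{thm:aging}
Fix $m,n,k,\tau$, admissible $f$ and $\tilde f$, and an initial law. Let $t\to\infty$ with $s=s(t)$.

(a) If $s/t\to\infty$, then $\|\Law(\tilde z)-\tilde\pi_{t+s}\|_\TV\to0$.

(b) If $s/t\to0$, then $\|\tilde z-z_t\|/\sqrt t\to0$ in probability.

(c) If $s/t\to0$ and $\theta=0$, then $\Pi^\perp_{\cE(z_t)}\tilde W\tilde S\,\Pi^\perp_{\cF(z_t)}\to\vzero$ in probability.
\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,\frac12)$. By Theorem \ref{thm:static}(b), there is $K$ with $\pi_t(\|WS\|>K)\le\epsilon$ for large $t$. Let $\nu^t$ be $\pi_t$ conditioned on $\|WS\|\le K$. On this set $f-\tilde f$ is bounded, and $\tilde Z(t)/Z(t)$ is bounded by Theorem \ref{thm:static}(a). So $\nu^t\le B\tilde\pi_t$ with $B$ independent of $t$. By Theorem \ref{thm:main}(b), $\nu^t$ is eventually within $2\epsilon$ of $\Law(z_t)$. Since $\epsilon$ is arbitrary, it suffices to prove the three claims when $z_t\sim\nu^t$.

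(a) This is Theorem \ref{thm:main}(a) for $\tilde f$.

(b) Let $\chi$ be smooth and supported in the ball of radius $r$, and let $\phi(z)=\chi(z/\sqrt t)$. The semigroup $\tilde P_s$ is conservative and self-adjoint on $L^2(\tilde\mu)$. By the spectral theorem and the bound $1-e^{-x}\le x$,
\[
\iint(\phi(z')-\phi(z))^2\,\tilde P_s(z,dz')\,\tilde\mu(dz)
=2\int\phi\,(\phi-\tilde P_s\phi)\,d\tilde\mu\ \le\ s\int\|\nabla\phi\|^2d\tilde\mu .
\]
We have $\nu^t\le B\tilde\mu/\tilde Z(t)$ and $\tilde\mu(\|z\|\le r\sqrt t)\le e^{r^2/2}\tilde Z(t)$. Hence
\[
\E\big(\phi(\tilde z)-\phi(z_t)\big)^2\ \le\ Be^{r^2/2}\sup\|\nabla\chi\|^2\cdot s/t\ \longrightarrow\ 0 .
\]
The variables $z_t/\sqrt t$ are tight. Cover a large ball by finitely many balls of radius $\delta$. For each, take a function $\chi$ that equals one on it and vanishes outside the concentric ball of radius $2\delta$. If $z_t/\sqrt t$ lies in the large ball and $\|\tilde z-z_t\|>3\delta\sqrt t$, one of the corresponding functions $\phi$ changes by one. This proves (b).

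(c) By Theorem \ref{thm:static}(b), the maps $\cE(\cdot)$ and $\cF(\cdot)$ are almost surely continuous at $(W_\infty,S_\infty)$. Since $\nu^t\le2\pi_t$, part (b) implies that $\Pi_{\cE(\tilde z)}-\Pi_{\cE(z_t)}$ and $\Pi_{\cF(\tilde z)}-\Pi_{\cF(z_t)}$ tend to zero in probability.

Under $\tilde\pi_{t+s}$, Theorem \ref{thm:static} shows that $WS$ is tight and that $\Pi^\perp_{\cE(z)}WS\,\Pi^\perp_{\cF(z)}\to\vzero$ in probability. By Lemma \ref{lem:entropy}, $\KL(\Law(\tilde z)\|\tilde\pi_{t+s})$ is bounded. The entropy inequality $\nu(A)\log(1/\pi(A))\le\KL(\nu\|\pi)+\log2$ then transfers both properties to $\tilde z$. Together with the previous paragraph, this proves (c).
\end{proof}

For $\tilde f(M)=\frac12\|\tilde X-M\|^2$, part (c) bounds the new loss from below by
\[
\tfrac12\big\|\Pi^\perp_{\cE(z_t)}\tilde X\,\Pi^\perp_{\cF(z_t)}\big\|^2 ,
\]
up to an error that vanishes in probability. This bound can account for almost all of the new target. Let $\theta=0$, let $X$ have rank $k$, and let the row and column spaces of $\tilde X$ be orthogonal to those of $X$. Then $p+q=k$. As $\tau\to0$, the law \eqref{eq:EF} concentrates near the pairs with $X\in\cT_{\cE,\cF}$. For these pairs, counting ranks gives $\cE\subseteq\cR(X)$ and $\cF\subseteq\cR(X^T)$. So for small $\tau$ and large $t$, the bound is close to $\frac12\|\tilde X\|^2$ with high probability.

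This is the value of the new objective at the strict saddles $(\vzero,S)$ with $\tilde XS^T=\vzero$. Valavi et al.\ \cite{valavi2020} show that the least Hessian eigenvalue there is $\omega/2-(\sigma^2+\omega^2/4)^{1/2}$, where $\sigma$ is the largest singular value of $\tilde X$ and $\omega=\lambda_{\min}(SS^T)$. When $n\ge m+k$, Corollary \ref{cor:limit} gives $\omega$ of order $t$, so this eigenvalue has order $-1/t$. That agrees with the time scale in Theorem \ref{thm:aging}.

\section{Conclusion}\label{sec:conclusion}

We have determined the long-time law of unregularized matrix factorization under gradient flow with isotropic noise of fixed strength. From every initial condition, it approaches the Bayesian posterior whose prior variance is the variance of the accumulated noise. The product of the factors converges in law. Except when $k=1$ and $m=n$, the factors move a distance of order $\sqrt t$ along the orbits, and they divide the latent directions between them according to $m$, $n$ and $k$ alone. The uniform curvature bound on $\cM_\vzero$ therefore does not govern the noisy flow at large times. Instead, the rescaled factors respond to a new target on a time scale proportional to their age.

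The results concern continuous time and fixed $m,n,k,\tau$. We have not bounded the time at which the limit becomes accurate, and at low temperature it may be very long. Upper bounds on the rate of convergence, and the case of three or more factors, remain open.

\appendix

\section{Auxiliary Lemmas and Proofs}\label{sec:aux}

We use the following standard facts \cite[Chapters 1 and 3]{bgl2014}. For smooth $V$, the operator $\cL$ on $C_c^\infty(\cX)$ is essentially self-adjoint in $L^2(\mu)$. Its Dirichlet form is $\frac12\int\|\nabla g\|^2d\mu$, and its semigroup is the transition semigroup $P_t$ of the diffusion. In particular, $(u\mu)P_t=(P_tu)\mu$.

\begin{lemma}\label{lem:reg}
(a) Solutions of \eqref{eq:sde} do not explode. If $z_0$ has finite moments of all orders, then $\E\|z_t\|^{2j}=O((1+t)^j)$ for each integer $j\ge1$, and $\frac d{dt}\E\|z_t\|^2=N-\E\ip{z_t}{\nabla V(z_t)}$.

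(b) If $\nu$ is regular, then $H(\nu)$ is finite, $\nu P_t$ is regular, and $H(\nu P_T)=H(\nu)-\frac12\int_0^TI(\nu P_t)\,dt$.

(c) If $\nu=u\mu$ is regular and $I(\nu)<\infty$, then $\int\ip z{\nabla u}\,d\mu=\int\ip z{\nabla V}\,d\nu-N$. For regular $\nu$, $I(\nu)$ is finite if and only if $R_t(\nu)$ is.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:diss}, $\cL\|z\|^2=N-\ip z{\nabla V}\le N+4b$. Hence $\cL(1+\|z\|^2)^j\le c_j(1+\|z\|^2)^{j-1}$ for constants $c_j$. The claims follow from It\^o's formula, stopping at the exit from large balls, and induction on $j$.

(b) The entropy is bounded above because $u$ is bounded. It is bounded below because $H(\nu)+\frac12\int\|z\|^2d\nu+\log Z(1)=\KL(\nu\|\pi_1)\ge0$. The density $u_t=P_tu$ is bounded, so $\nu P_t$ is regular by (a). For $\epsilon>0$ and $x\ge0$ let
\[
\Psi_\epsilon(x)=(x+\epsilon)\log(x+\epsilon)-\epsilon\log\epsilon,\qquad \Phi_\epsilon(x)=\Psi_\epsilon(x)-(1+\log\epsilon)x .
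\]
Then $\Phi_\epsilon(0)=\Phi_\epsilon'(0)=0$, and $\Phi_\epsilon''(x)=1/(x+\epsilon)$ is bounded. The curve $u_t$ is continuous in $L^2(\mu)$. For $t>0$ it is differentiable there and lies in the domain of $\cL$. Since $\int u_t\,d\mu=1$, differentiating $\int\Phi_\epsilon(u_t)\,d\mu$ gives
\[
\int\Psi_\epsilon(u_T)\,d\mu=\int\Psi_\epsilon(u)\,d\mu-\frac12\int_0^T\!\!\int\frac{\|\nabla u_t\|^2}{u_t+\epsilon}\,d\mu\,dt .
\]
As $\epsilon\downarrow0$, $\Psi_\epsilon(x)$ decreases to $x\log x$. The functions $\Psi_1(u)$ and $\Psi_1(u_T)$ are integrable. Monotone convergence in each term gives the identity.

(c) The functions $\|z\|\,\|\nabla u\|$ and $(1+\|z\|^4)u$ are $\mu$-integrable, the first by the Cauchy--Schwarz inequality. Integrate by parts against the field $\chi(z/r)z$, where $\chi$ is a smooth cutoff equal to one near zero, and let $r\to\infty$. The last claim holds because $\nu$ has a finite second moment.
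\end{proof}

The next lemma uses a theorem of Kannan, Lov\'asz and Simonovits \cite{kls1995} and Bobkov \cite{bobkov1999}. There is an absolute constant $c_*$ such that every log-concave probability measure $\sigma$ on $\R^l$, every point $x_0$ and every smooth $\phi$ satisfy
\begin{equation}\label{eq:kls}
\Var_\sigma\phi\ \le\ c_*\int\|x-x_0\|^2\,d\sigma\cdot\int\|\nabla\phi\|^2\,d\sigma .
\end{equation}

\begin{lemma}\label{lem:weighted}
Let $L\ge4l+1$, and let $\rho_L$ be the normalized restriction of $\rho$ to $\cH_L=\{h\in\cH\colon h_1\le L\}$. Let $\beta(y)=e^{-2y}+e^{-2(L-y)}$. Then for smooth $\phi$, uniformly in $L$,
\[
\Var_{\rho_L}\phi\ \lesssim\ \sum_{i\le l}\int\frac{(\partial_i\phi)^2}{\beta(h_i)}\,d\rho_L .
\]
\end{lemma}

\begin{proof}
Let $\hat\rho=e^{-pp^*L}\rho$. Let $x$ collect the coordinates $h_i$ with $\alpha_i\ne0$. Let $x_0$ have entries $L$ for $i\le p$ and $0$ for $i>p'$. The nonzero $\alpha_i$ have absolute value at least one. So Lemma \ref{lem:coord}(c) gives
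\begin{equation}\label{eq:tail}
\hat\rho(h)\ \lesssim\ \exp\Big(-\sum_i|x_i-x_{0,i}|\Big)\qquad\text{on }\cH_L .
\end{equation}
Let $\mathcal B$ be the unit box of vectors $x$ defined by
\[
h_i\in[L-2i,\,L-2i+1]\ \ (i\le p),\qquad h_i\in[2(l-i)+1,\,2(l-i)+2]\ \ (i>p').
\]
If $x$ has no coordinates, $\mathcal B$ is a point of unit mass. Note that $\beta\le2$ on $[0,L]$.

Step (i). Let $\theta=0$, so that $h=x$. By Lemma \ref{lem:coord}(c), $\hat\rho\asymp1$ on $\mathcal B$. With \eqref{eq:tail}, this gives $\int\|h-x_0\|^2d\rho_L\lesssim1$. The measure $\rho_L$ is log-concave by Lemma \ref{lem:coord}(b). Now apply \eqref{eq:kls}.

Step (ii). Let $\theta=1$, and write $h=(x,y)$ with $y=h_{p+1}$. Let $Y=[2l,L-2l]$. By Lemma \ref{lem:coord}(c), $\hat\rho\asymp1$ on $\mathcal B\times Y$. Partition $Y$ into intervals $Y_j$ with lengths in $[1,2]$. Extend the first and last of them to obtain a partition of $[0,L]$, and let $A_j$ be the corresponding slabs of $\cH_L$. Each $A_j$ is convex, has bounded width in $y$, and contains $\mathcal B\times Y_j$. By \eqref{eq:tail}, $\int_{A_j}\hat\rho\asymp1$, and the restriction of $\hat\rho$ to $A_j$ has bounded variance. So \eqref{eq:kls} gives constants $c_j$ with
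\[
\int_{A_j}(\phi-c_j)^2\hat\rho\ \lesssim\ \int_{A_j}\|\nabla\phi\|^2\hat\rho .
\]
Let $\bar\phi(y)=\int_{\mathcal B}\phi(x,y)\,dx$ and $c=\bar\phi(L/2)$. By Jensen's inequality, $\int_{Y_j}(\bar\phi-c_j)^2dy\lesssim\int_{A_j}(\phi-c_j)^2\hat\rho$. Also
\[
(c_j-c)^2\le2\int_{Y_j}\big[(\bar\phi-c_j)^2+(\bar\phi-c)^2\big]dy .
\]
Summing over $j$ gives
\begin{equation}\label{eq:slabs}
\int_{\cH_L}(\phi-c)^2\hat\rho\ \lesssim\ \int_{\cH_L}\|\nabla\phi\|^2\hat\rho+\int_Y(\bar\phi-c)^2\,dy .
\end{equation}

Step (iii). For $y\le L/2$ we have $\beta(y)\le2e^{-2y}$, and $\beta$ is symmetric about $L/2$. Hence $|\int_{L/2}^y\beta|\le\beta(y)$ on $[0,L]$. By the Cauchy--Schwarz inequality, $(\bar\phi(y)-c)^2\le\beta(y)\int_Y(\bar\phi')^2/\beta$ for $y\in Y$. Since $\int_0^L\beta\le1$,
\[
\int_Y(\bar\phi-c)^2\,dy\ \le\ \int_Y\frac{(\bar\phi')^2}\beta\,dy\ \lesssim\ \int_{\cH_L}\frac{(\partial_y\phi)^2}{\beta(y)}\,\hat\rho .
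\]
Substitute this into \eqref{eq:slabs} and divide by $\int_{\cH_L}\hat\rho$.
\end{proof}

\end{document}
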